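# Orthogonal Matching Pursuit and Instance Optimal Decoding in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each step of Orthogonal Matching Pursuit (OMP) correlates a residual with all columns of an $n\times N$ matrix $\Phi$. For a dense matrix, $k$ steps therefore take on the order of $knN$ operations. We show that the factor $k$ can be removed. For an arbitrary matrix and arbitrary data, a randomized algorithm performs $k$ steps, each within a factor $1-\varepsilon$ of the greedy choice, in $\tilde O(nN+kN/(\varepsilon^2\lambda)+nk^2)$ operations. Here $\lambda$ is the smallest eigenvalue of the Gram matrix of the selected columns, and $\tilde O$ hides logarithms. Under the restricted isometry property, the algorithm reproduces the choices of OMP exactly in $\tilde O(nN+nk^2)$ operations. We also construct a thresholding decoder, without thinning, that uses $\tilde O(nN+k^\omega)$ operations, where $\omega$ is an exponent of matrix multiplication. For general random families, both decoders are $\ell_2$ instance optimal in probability for the largest range of $k$. Their error bounds have no additive term, and their cost does not depend on the dynamic range of the signal.

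**AMS Subject Classification:** 94A12, 41A46, 65F20, 68Q25, 68W20

**Key Words:** Compressed sensing, instance optimality, orthogonal matching pursuit, thresholding, stepwise regression, randomized algorithms.

## 1 Introduction

### 1.1 Background

In compressed sensing one observes $y=\Phi x+e$, where $\Phi$ is an $n\times N$ matrix, $x\in\mathbb R^N$ is unknown and $e$ is noise. Let $\Sigma_k$ be the set of vectors with at most $k$ nonzero entries, and let $\sigma_k(x)$ be the Euclidean distance from $x$ to $\Sigma_k$. When $\Phi$ is random, a decoder is called *instance optimal in probability* [8] if, for each $x$, its output $x^*$ satisfies with high probability
$$\|x-x^*\|\le C\,(\sigma_k(x)+\|e\|).\tag{1.1}$$
The *large range* of $k$ is the one given by $k\log(\mathrm eN/k)\le a_0n$, with $a_0$ a small constant.

Cohen, Dahmen and DeVore [9] asked which efficient decoders achieve (1.1) in this range, and studied two thresholding schemes. The first achieves (1.1). It multiplies by $\Phi^*$ up to $k$ times, and repeatedly *thins* the set of selected columns. The second does not thin and uses each block of rows only once, so that all of its correlations together cost one multiplication by $\Phi^*$. Its error, however, has an additional term proportional to $\|x\|$, and its range of $k$ is smaller. The same paper singled out the question of whether OMP [18, 25] achieves (1.1).

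Zhang [26] settled that question by showing that $O(k)$ steps of OMP suffice under the restricted isometry property; see also [10]. The gap in cost has remained. To our knowledge, the known bounds for a general dense matrix are of two kinds.

(i) OMP and the finitely terminating thresholding methods [4, 9, 17] give (1.1) after $O(k)$ products with $\Phi^*$. These products cost $O(knN)$ operations.

(ii) Linearly convergent methods [3, 17] cost $O(nN\log(1/\delta))$, but leave an extra error $\delta\|x\|$. No choice of $\delta>0$ gives (1.1) for all $x$.

Much faster decoders exist when the matrix is designed together with the decoder [11, 14]. They do not apply to a given Gaussian or Bernoulli matrix, or to a matrix of data.

The cost of OMP is also of interest in its own right, since the algorithm is widely used for approximation and variable selection. If $\Phi^*\Phi$ has been formed in advance, the correlations can be updated at a total cost of $O(k^2N)$ [20]. Another approach estimates them from sampled entries at every step [19, 24]. For a signal with $k$ equal coefficients, the largest correlation with the residual $r$ is about $\|r\|/\sqrt k$. The sampling bounds then call for about $k$ entries per column and per step, which again gives $k^2N$. Finally, one can search only a random subset of the columns, as in [15], where $O(N\log^2k)$ inner products are used for noiseless Gaussian measurements of sparse vectors. In that case the selected column need not be close to the greedy choice.

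### 1.2 Objectives

We show that all the correlations needed in $k$ steps of OMP can be obtained for about the price of one product with $\Phi^*$.

Theorem 3.1 makes no assumption on $\Phi$ beyond normalization, and none on $y$. It gives nearly greedy choices at a cost that depends only on the conditioning of the columns actually selected. It gives the exact greedy choices at the extra cost of resolving near ties. Restricted isometries produce few near ties, and we obtain an implementation of OMP which satisfies (1.1) in the large range and costs
$$O(nN\log^4(2k)+nk^2).$$
The last term is the usual cost of orthogonalizing the selected columns.

When $k$ is well above $\sqrt N$, orthogonalization dominates. Theorem 7.1 treats this case with a different decoder, of cost $\tilde O(nN+k^\omega)$. Up to logarithms, instance optimal decoding is thus no more expensive than reading the matrix and solving one $k\times k$ linear system by fast elimination. This is nearly linear in the size of the input for $k\le N^{0.72}$. When $k$, $n$ and $N$ are proportional, it lowers the cost from $O(N^3)$ to $O(N^{2.38})$.

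Both results exploit the absence of thinning. If columns are never removed, the increments of the residual are orthogonal. Moreover, in $t$ steps the residual moves by at most $\sqrt{t/\lambda}$ times its largest correlation. The change in all correlations over $t$ steps can therefore be estimated from about $t/\lambda$ rows.

Several tools come from elsewhere. Sampling rows according to the squared entries of a vector is used in sublinear optimization [7]. Maintaining a matrix-vector product through differences on dyadic scales appears in algorithms for linear programs and matrix games [5, 6]. What we add is the bound on the motion of greedy residuals, and a choice of tolerances whose total cost is independent of the dynamic range. The second decoder combines sketched least squares [22] with the bulk criterion of adaptive wavelet methods without coarsening [13].

Our bounds count exact arithmetic operations, and their constants are large. We do not claim to improve on (ii) when a moderate accuracy $\delta$ is all that is wanted. We do not know whether the dependence on $\lambda$ or on near ties in Theorem 3.1 can be removed.

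Section 2 fixes the setting. Section 3 describes the implementation of OMP and states the main result, and §4 applies it to random families. The proofs follow in §5. The second decoder is described in §6 and analyzed in §7. An appendix treats forward stepwise regression.

## 2 The Setting

Throughout, $n\le N$ and $N\ge2$. The columns of $\Phi$ are $\phi_1,\dots,\phi_N$. Except when $\Phi$ is drawn from a random family, we assume $\|\phi_i\|\le1$. For a set $\Lambda$ of indices, $P_\Lambda$ is the orthogonal projector onto the span of the corresponding columns, and $P_\Lambda^\perp:=I-P_\Lambda$. We put
$$r(\Lambda):=P_\Lambda^\perp y,\qquad \mu(r):=\|\Phi^*r\|_\infty .$$

Arithmetic operations, square roots, comparisons, access to an entry of $\Phi$ and the drawing of a uniform random number have unit cost. We fix $s\ge1$. *With high probability* means with probability at least $1-N^{-s}$ over the random numbers drawn by the algorithm, for each fixed input. Operation counts hold on the same event. Constants $C$ may depend on $s$. We write $s'$ for a constant that is sufficiently large in terms of $s$.

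We use the following normalization of the restricted isometry property, with $0<\alpha\le1$.

**RIP$(m,\alpha)$:** $\quad\alpha\|z\|^2\le\|\Phi z\|^2\le\|z\|^2$ for all $z\in\Sigma_m$.

Of a random family we require only the concentration property used in [9].

**P1:** For all $z\in\mathbb R^N$ and $0<\delta<1$,
$$\operatorname{Prob}\{\,|\|\Phi z\|^2-\|z\|^2|>\delta\|z\|^2\}\le b_1\exp(-c_1n\delta^2).$$

Normalized Gaussian and Bernoulli matrices satisfy **P1** [1]. By [2], **P1** implies that there are $a_1,c_2>0$, depending only on $c_1$, with the following property. If $m\le N$ and $m\log(\mathrm eN/m)\le a_1n$, then
$$\operatorname{Prob}\{\sqrt{2/3}\,\Phi\text{ satisfies }\mathbf{RIP}(m,1/3)\}\ge1-b_1\exp(-c_2n).\tag{2.1}$$

We will need a standard sampling estimate.

**Lemma 2.1** *There is a procedure* **Est**$(h,\tau)$ *which, given $h\in\mathbb R^n$ and $\tau>0$, returns a vector $c$ such that $\|c-\Phi^*h\|_\infty\le\tau$ with probability at least $1-N^{-s'}$. Its cost is at most*
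$$CN\min\{n,\ (1+\|h\|^2/\tau^2)\log N\}.\tag{2.2}$$
*If $4\|h\|^2/\tau^2\ge n$, it returns $\Phi^*h$ exactly.*

**Proof:** We may assume $h\ne0$. Draw a row index $l$ with probability $h_l^2/\|h\|^2$, and put $X_i:=\|h\|^2\Phi_{l,i}/h_l$. Then $\mathbb EX_i=\langle h,\phi_i\rangle$ and $\mathbb EX_i^2\le\|h\|^2$. By Chebyshev's inequality, the mean of $p:=\lceil4\|h\|^2/\tau^2\rceil$ independent copies is within $\tau$ of $\langle h,\phi_i\rangle$ with probability at least $3/4$.

Let $c_i$ be the median of $R$ such means, where $R$ is the least odd integer above $8(s'+1)\log N$. By Hoeffding's inequality it fails with probability at most $\exp(-R/8)$, and we sum over $i$. The cost is $O(pRN)$. If $pR\ge n$, we compute $\Phi^*h$ directly instead. $\square$

## 3 A fast implementation of OMP

### 3.1 Description of the algorithm and main result

We stop OMP either after a given number of steps or when no correlation exceeds a threshold relative to the residual, as in [9].

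**OMP$[k,\theta]$.** Start with $\Lambda_0=\emptyset$. At time $j$, put $r^j:=r(\Lambda_j)$. Stop if $j=k$ or $\mu(r^j)\le\theta\|r^j\|$. Otherwise obtain $\Lambda_{j+1}$ by adjoining the smallest index $i$ with $|\langle r^j,\phi_i\rangle|=\mu(r^j)$. The output $x^*$ is the least squares solution supported on the final set.

Fix $\varepsilon,\theta\in(0,1/2]$ and put
$$\nu(r):=\max\{\mu(r),\theta\|r\|\},\qquad H:=\lfloor\log_2k\rfloor+2 .$$
For an integer $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$.

The next procedure replaces the product $\Phi^*r^j$ by an estimate $c^j$. Between calls it remembers a tolerance $\tau$, a time $a$, and the earlier residuals and estimates. To *restart* at time $j$ means to set
$$a:=j,\qquad c^j:=\mathbf{Est}(r^j,\tau/H).$$

**Track** (at time $j$) $\to(c^j,\tau)$

(i) If $j=0$, set $\tau:=\|y\|$ and restart. If $j>0$, set $j':=a+(j-a)^-$ and
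$$c^j:=c^{j'}+\mathbf{Est}(r^j-r^{j'},\tau/H).\tag{3.1}$$

(ii) While $\tau>\frac\varepsilon5\max\{\|c^j\|_\infty,\theta\|r^j\|\}$, replace $\tau$ by $\min\{\tau/2,\|r^j\|\}$ and restart.

(iii) Return $(c^j,\tau)$.

Every call to **Est** uses new random numbers.

**FastOMP$[k,\theta,\varepsilon]$.** Start with $\Lambda_0=\emptyset$, and maintain $r^j=r(\Lambda_j)$ exactly by Gram–Schmidt orthogonalization. Stop if $j=k$ or $r^j=0$. Otherwise obtain $(c,\tau)$ from **Track** and apply one of the following rules, the same one at every step.

*Weak rule.* Stop if $\|c\|_\infty+\tau\le\theta\|r^j\|$. Otherwise adjoin an index that maximizes $|c_i|$.

*Exact rule.* Compute $\langle r^j,\phi_i\rangle$ for all $i$ in
$$T_j:=\{i:\ |c_i|+\tau\ge\max(\|c\|_\infty-\tau,\ \theta\|r^j\|)\}.$$
Stop if none of these numbers exceeds $\theta\|r^j\|$ in modulus. Otherwise adjoin the smallest index at which the modulus is largest.

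**Theorem 3.1** *Let $\Phi$ be any $n\times N$ matrix with columns of norm at most one, and let $y\in\mathbb R^n$. Denote by $\lambda$ the smallest eigenvalue of the Gram matrix of the columns selected by* **FastOMP**$[k,\theta,\varepsilon]$*, with $\lambda:=1$ if there are none. Put*
$$\mathcal W:=\frac{kN\log^3(2k)\log N}{\varepsilon^2\lambda}+nN\log\frac1{\varepsilon\theta}+nk^2 .$$
*Each of the following holds with high probability.*

(i) *Under the weak rule, the index $i$ selected at any time $j$ satisfies*
$$|\langle r^j,\phi_i\rangle|\ge(1-\varepsilon)\,\mu(r^j).$$
*The algorithm stops at a time $j<k$ only if $\mu(r^j)\le\theta\|r^j\|$. It uses at most $C\mathcal W$ operations.*

(ii) *Under the exact rule, the selected indices, their order and the output are those of* **OMP**$[k,\theta]$*. The algorithm uses at most $C(\mathcal W+n\sum_jt_j)$ operations, where the sum is over the times at which* **Track** *is called and*
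$$t_j:=\#\{i:\ |\langle r^j,\phi_i\rangle|\ge(1-\varepsilon)\nu(r^j)\}.$$

The algorithm does not need to know $\lambda$ and does no preprocessing. The threshold is a mild restriction, since $\theta=N^{-10}$ costs only one logarithm.

A term of order $nN$ is necessary in (i). Take $y=(1,\dots,1)$ and $\theta<n^{-1/2}$, and let $\Phi$ have a single entry $1$ at an unknown position and zeros elsewhere. Already the first step is then an unstructured search among $nN$ entries.

For restricted isometries, both $\lambda$ and the numbers $t_j$ are under control.

**Theorem 3.2** *Let $\Phi$ satisfy* **RIP**$(m,\alpha)$ *with $m\ge10^5\alpha^{-2}k$. Put*
$$M:=\lceil900\,\alpha^{-2}k\rceil,\qquad\theta:=\sqrt{\alpha/(8k)} .\tag{3.2}$$
*If $x\in\Sigma_k$ and $y=\Phi x+e$, the output of* **OMP**$[M,\theta]$ *satisfies $\|x-x^*\|\le5\alpha^{-1/2}\|e\|$. With high probability,* **FastOMP**$[M,\theta,1/2]$ *with the exact rule computes this output in at most*
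$$C(\alpha)\big(kN\log^3(2k)\log N+nN\log(2k)+nk^2\big)$$
*operations.*

The error estimate is a form of Zhang's theorem [26]; the operation count is the new assertion. Both theorems are proved in §5. We first draw the consequence for random matrices.

## 4 OMP in the stochastic setting

Given a draw $\Phi$ and data $y=\Phi x+e$, we apply the decoder of Theorem 3.2 to $\sqrt{2/3}\,\Phi$ and $\sqrt{2/3}\,y$, with $\alpha=1/3$.

**Theorem 4.1** *Assume* **P1**. *There are $a_0,c_0>0$, depending only on $c_1$, such that the following holds whenever $1\le k\le n$ and $k\log(\mathrm eN/k)\le a_0n$. For each $x\in\mathbb R^N$ there is an event $\Omega(x)$, of probability at least $1-2b_1\exp(-c_0n)$, on which the output of OMP satisfies*
$$\|x-x^*\|\le10\,\sigma_k(x)+9\|e\|\qquad\text{for every }e\in\mathbb R^n.$$
*For each draw in $\Omega(x)$ and each $e$,* **FastOMP** *computes $x^*$ with high probability in at most $C(nN\log^4(2k)+nk^2)$ operations.*

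**Proof:** Let $x_S$ be a best approximation to $x$ from $\Sigma_k$. Let $\Omega(x)$ be the intersection of the event in (2.1), for $m=9\cdot10^5k$, with the event $\|\Phi(x-x_S)\|^2\le\frac32\sigma_k(x)^2$. For small $a_0$, its probability is as stated.

On $\Omega(x)$, the rescaled data are measurements of $x_S$ with noise $\sqrt{2/3}\,(\Phi(x-x_S)+e)$. This noise has norm at most $\sigma_k(x)+\|e\|$. Theorem 3.2 gives $\|x_S-x^*\|\le5\sqrt3\,(\sigma_k(x)+\|e\|)$, and the error bound follows. The operation count follows from
$$k\log N\le k\log(\mathrm eN/k)\log(\mathrm ek)\le a_0n\log(\mathrm ek).\qquad\square$$

## 5 Proofs of Theorems 3.1 and 3.2

### 5.1 Analysis of Track

In the next two statements the sets $\Lambda_0\subset\dots\subset\Lambda_J$, with $J\le k$, grow by one index at a time. The indices may be chosen by any rule, which may use the earlier outputs of **Track**. We assume only that the selected columns are linearly independent and that $r^J\ne0$. Let $\lambda\in(0,1]$ be a lower bound for the eigenvalues of their Gram matrix.

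**Lemma 5.1** *For $0\le a\le b\le J$,*
$$\|r^a-r^b\|^2=\|r^a\|^2-\|r^b\|^2\le\lambda^{-1}(b-a)\,\mu(r^a)^2 .\tag{5.1}$$

**Proof:** We have $h:=r^a-r^b=\Phi z$ for some $z$ supported on $\Lambda_b$. Hence $h\perp r^b$, which gives the equality. Since $r^a$ is orthogonal to the columns in $\Lambda_a$,
$$\|h\|^2=\langle r^a,h\rangle=\sum_{i\in\Lambda_b\setminus\Lambda_a}z_i\langle r^a,\phi_i\rangle\le\mu(r^a)\sqrt{b-a}\,\|z\|.$$
It remains to use $\|z\|\le\lambda^{-1/2}\|h\|$. $\square$

**Proposition 5.2** *With high probability, the outputs of* **Track** *satisfy*
$$\|c^j-\Phi^*r^j\|_\infty\le\tau\le\tfrac\varepsilon4\,\nu(r^j),\qquad j=0,\dots,J,\tag{5.2}$$
*and their total cost is at most*
$$C\Big(\frac{kNH^3\log N}{\varepsilon^2\lambda}+nN\log\frac1{\varepsilon\theta}\Big).\tag{5.3}$$

**Proof:** *Accuracy.* The loop (ii) ends at the latest when $\tau\le\varepsilon\theta\|r^j\|/5$. Every restart has $\tau\le\|r^j\|$, and $\tau$ is at least halved between restarts. So at a fixed time only $O(\log(2n))$ restarts use sampling, and the others are exact. Since $J<n$, there are $O(N^2)$ randomized calls in all.

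The arguments of each call are determined before its random numbers are drawn. Lemma 2.1 therefore applies conditionally on the past, and with high probability all calls succeed. We work on this event.

By (3.1), $c^j$ is the sum of the estimate made at the last restart and of one estimate for each nonzero binary digit of $j-a$. There are at most $H$ terms, each with error at most $\tau/H$, and their arguments sum to $r^j$. This proves the first inequality in (5.2), also at every test of the loop. On leaving the loop we have $\tau\le\frac\varepsilon5(\nu(r^j)+\tau)$, which gives the second inequality.

*Tolerances.* Number the restarts $l=1,\dots,L$. Let $a_l$ be their times and $\tau_l$ their tolerances, and put $a_{L+1}:=J$. Several restarts may have the same time. We claim that
$$\tau_l\le\|r^{a_l}\|,\qquad\tau_{l+1}\le\tau_l/2,\qquad\nu(r^{a_l})\le12\,\tau_l/\varepsilon .\tag{5.4}$$
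The first two statements hold by construction. The third is clear if $\tau_l=\|r^{a_l}\|$, because $\nu(r)\le\|r\|$. Otherwise the loop condition held with tolerance $2\tau_l$, so that $\nu(r^{a_l})\le10\tau_l/\varepsilon+2\tau_l$. This proves the claim.

Put $D_l:=\|r^{a_l}\|^2-\|r^{a_{l+1}}\|^2$. Lemma 5.1 and (5.4) give
$$\sum_{l=1}^L\frac{D_l}{\tau_l^2}\le\frac{144}{\varepsilon^2\lambda}\sum_{l=1}^L(a_{l+1}-a_l)\le\frac{144\,k}{\varepsilon^2\lambda}.\tag{5.5}$$

*Cost of the updates.* The updates (3.1) with tolerance $\tau_l$ occur at the times $a_l<j\le a_{l+1}$. Their intervals $(j',j]$ lie in $(a_l,a_{l+1}]$ and have at most $H$ different lengths. Intervals of the same length are disjoint. By the equality in (5.1),
$$\sum_{a_l<j\le a_{l+1}}\|r^j-r^{j'}\|^2\le HD_l .$$
By (2.2), all updates together cost at most
$$CN\log N\,\Big(k+H^3\sum_lD_l/\tau_l^2\Big).$$
By (5.5), this is within (5.3).

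*Cost of the restarts.* Put $B:=H^2\log N$. By (2.2) and the first statement of (5.4), restart $l$ costs at most $CN\min\{n,B\|r^{a_l}\|^2/\tau_l^2\}$. We split
$$\|r^{a_l}\|^2=\sum_{l'\ge l}D_{l'}+\|r^J\|^2 .$$
Since the tolerances decrease geometrically, the first part satisfies
$$\sum_l\tau_l^{-2}\sum_{l'\ge l}D_{l'}=\sum_{l'}D_{l'}\sum_{l\le l'}\tau_l^{-2}\le\frac43\sum_{l'}\frac{D_{l'}}{\tau_{l'}^2},$$
and (5.5) applies again.

It remains to bound $\sum_l\min\{n,B\|r^J\|^2/\tau_l^2\}$. The terms with $\tau_l\ge\|r^J\|$ sum to at most $4B/3$. By (5.4), every tolerance is at least $\varepsilon\theta\|r^J\|/12$. Hence there are at most $1+\log_2(12/(\varepsilon\theta))$ other terms, each at most $n$. This proves (5.3). $\square$

**Proof of Theorem 3.1:** We use Proposition 5.2 and write $r=r^j$, $\mu=\mu(r)$, $\nu=\nu(r)$. As long as (5.2) holds, the arguments below show that each selected column has nonzero correlation with $r$. It is therefore independent of the earlier ones. Orthogonalization and the final solve cost $O(nk^2)$.

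(i) If the weak rule stops, then $\mu\le\|c\|_\infty+\tau\le\theta\|r\|$. If it does not, then $\theta\|r\|<\mu+2\tau$. Thus $\nu\le\mu+\varepsilon\nu/2$, and
$$\nu\le2\mu .\tag{5.6}$$
The selected index satisfies $|\langle r,\phi_i\rangle|\ge\mu-2\tau\ge(1-\varepsilon)\mu$.

(ii) If $\mu\le\theta\|r\|$, the exact rule stops, as OMP does. If $\mu>\theta\|r\|$, every maximizing index has
$$|c_i|+\tau\ge\mu\ge\max(\|c\|_\infty-\tau,\ \theta\|r\|)$$
and so belongs to $T_j$. The rule then makes the same choice as OMP. Finally, every $i\in T_j$ satisfies
$$|\langle r,\phi_i\rangle|\ge|c_i|-\tau\ge\nu-4\tau\ge(1-\varepsilon)\nu .$$
Hence $\#T_j\le t_j$, and the exact inner products cost $O(nt_j)$. $\square$

### 5.2 Consequences of RIP

Assume **RIP**$(m,\alpha)$, and let $y=\Phi x+e$ with $x\in\Sigma_k$. Call a set $\Lambda$ *unfinished* if $\#\Lambda\le m-k$ and $\|r(\Lambda)\|>4\|e\|$. If $\#\Lambda\le m-k$ and $z$ is the least squares solution on $\Lambda$, then $\Phi(x-z)=r(\Lambda)-e$. Therefore
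$$\|x-z\|\le\alpha^{-1/2}(\|r(\Lambda)\|+\|e\|).\tag{5.7}$$
The following lemma serves both of our decoders.

**Lemma 5.3** *To each unfinished $\Lambda$ one can assign a nonempty set $T(\Lambda)\subset\operatorname{supp}(x)\setminus\Lambda$ with the following properties. First,*
$$\|\Phi_{T(\Lambda)}^*r(\Lambda)\|\ge\tfrac25\sqrt\alpha\,\|r(\Lambda)\| .\tag{5.8}$$
*Second, let $\Lambda^0\subset\dots\subset\Lambda^p$ be sets which are all unfinished except possibly the last, and let $\rho_l:=\|r(\Lambda^l)\|^2$. Then*
$$\sum_{l<p}\#T(\Lambda^l)\Big(1-\frac{\rho_{l+1}}{\rho_l}\Big)\le\frac{25k}\alpha .\tag{5.9}$$

**Proof:** Let $\xi_1\ge\xi_2\ge\cdots$ be the moduli of the nonzero entries of $x$, and let $R_i:=\sum_{l\ge i}\xi_l^2$. Define
$$w(\rho):=\xi_i^{-2}\quad\text{for }16R_{i+1}\le\rho<16R_i,$$
and $w(\rho):=0$ for $\rho\ge16R_1$. The function $w$ is nonincreasing, and $\int_0^\infty w\le16k$.

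Let $\Lambda$ be unfinished, $r=r(\Lambda)$ and $\rho=\|r\|^2$. From $\|r\|\le\|y\|\le\|x\|+\|r\|/4$ we get $\rho<16R_1$. Choose $i$ with $16R_{i+1}\le\rho<16R_i$. Let $T=T(\Lambda)$ consist of those positions of the $i$ largest entries of $x$ that lie outside $\Lambda$.

Then $x=x_\Lambda+x_T+v$ with $v\in\Sigma_k$ and $\|v\|\le\|r\|/4$. Consequently
$$\rho=\langle r,y\rangle=\langle r,\Phi x_T\rangle+\langle r,\Phi v+e\rangle\le\|\Phi_T^*r\|\,\|x_T\|+\rho/2 .$$
Since $x_T$ is a restriction of the vector $x-z$ in (5.7), we have $\|x_T\|\le\frac54\alpha^{-1/2}\|r\|$. This proves (5.8). It also gives
$$\#T\le\frac{\|x_T\|^2}{\xi_i^2}\le\frac{25}{16\alpha}\,\rho\,w(\rho).$$
By monotonicity, $\sum_{l<p}(\rho_l-\rho_{l+1})w(\rho_l)\le\int_0^\infty w\le16k$, and (5.9) follows. $\square$

**Proof of Theorem 3.2:** Suppose that the final set of **OMP**$[M,\theta]$ is unfinished. Then so are all earlier sets, and (5.8) gives
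$$\frac{\mu(r^j)^2}{\|r^j\|^2}\ge\frac{4\alpha}{25\,\#T(\Lambda_j)}\ge\frac{4\alpha}{25k}>\theta^2 .$$
The algorithm therefore takes all $M$ steps. Each step lowers $\|r^j\|^2$ by at least $\mu(r^j)^2$, so each term in (5.9) is at least $4\alpha/25$. This gives $M\le625k/(4\alpha^2)$, contrary to (3.2).

Since $M\le m-k$, the final residual has norm at most $4\|e\|$. The error bound follows from (5.7).

For the cost we apply Theorem 3.1(ii), in which $\lambda\ge\alpha$. To bound $t_j$ we use the counting argument of [9, Lemma 5.5]. If $I$ consists of at most $m$ of the indices counted by $t_j$, then
$$\#I\cdot\theta^2\|r^j\|^2/4\le\|\Phi_I^*r^j\|^2\le\|r^j\|^2 .$$
Thus $\#I\le32k/\alpha<m$, and hence $t_j\le32k/\alpha$. It follows that $n\sum_jt_j\le C(\alpha)nk^2$. $\square$

## 6 A thresholding decoder in matrix multiplication time

The term $nk^2$ comes from orthogonalizing each new column against all earlier ones. This work cannot simply be done in batches, because the next column depends on the result. The decoder of this section never forms the residual. It moves recursively between compressed copies of the problem. A copy with about $b$ rows is used to find about $b$ columns, which are then eliminated together from the next larger copy.

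Fix $\omega\in(2,3]$ such that $b\times b$ matrices can be multiplied in $O(b^\omega)$ operations; $\omega=2.38$ is admissible. Positive definite matrices can be inverted at the same cost by block recursion [23].

For compression we use the following result of Krahmer and Ward [16], combined with [21]; see also [12, Chapters 9 and 12]. Let $E\subset\mathbb R^d$ be finite and let $\eta_0,\delta\in(0,1/2]$. A normalized, randomly subsampled Hadamard matrix with random column signs and
$$C\eta_0^{-2}\log(\#E/\delta)\log^4(2d/\delta)$$
rows preserves all squared norms on $E$ within a factor $1\pm\eta_0$, with probability at least $1-\delta$. Vectors are padded with zeros if necessary, and we use the identity if this number of rows is at least $d$. One application costs $O(d\log(2d))$.

**Lemma 6.1** *Let at most $2N+1$ vectors in $\mathbb R^d$, $d\le N$, be given, and let $q\ge1$. A matrix $G$ of the above kind, with at most $C\eta_0^{-2}q\log^5N$ rows, has the following property with probability at least $1-N^{-s'}$. Whenever each of $f,g$ is a linear combination of at most $q+1$ of the given vectors,*
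$$|\langle Gf,Gg\rangle-\langle f,g\rangle|\le\eta_0\|f\|\|g\| .\tag{6.1}$$

**Proof:** Each such pair lies in one of at most $(2N+1)^{2q+2}$ subspaces of dimension at most $2q+2$. The unit sphere of each subspace has a $1/4$-net with at most $9^{2q+2}$ points. Apply the quoted result to the union of these nets, with $\eta_0/2$ and $\delta=N^{-s'}$. The norm of a symmetric bilinear form is at most twice the maximal modulus of its quadratic form on a $1/4$-net. $\square$

We call $G$ a *sketch of order $q$*. Let $M$ be as in (3.2), let $b_0$ be the power of two in $[4M,8M)$, and put
$$H_0:=1+\log_2b_0,\qquad\eta_0:=\frac{\alpha}{20000\,H_0^3}.$$

In the next procedure, $\Lambda$ is a global variable. The matrices $W$ and $U$ are local to each call. They have the same number of rows, and $n$ and $N$ columns respectively. To *halt* means to end the whole recursion.

**Node**$(b,W,U)$

(i) Draw a new sketch $G$ of order $2bH_0$. Replace $(W,U)$ by $(GW,GU)$, and record $\Lambda':=\Lambda$.

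(ii) Put $f:=Wy$ and $c:=U^*f$. Halt if $f=0$. By sorting, look for a smallest set $T$, disjoint from $\Lambda$, such that
$$\|c_T\|\ge\tfrac14\sqrt\alpha\,\|f\| .\tag{6.2}$$
If there is one and $\#T\le b$, call it *accepted*. In that case halt if $\#\Lambda+\#T>M$, and otherwise replace $\Lambda$ by $\Lambda\cup T$.

(iii) If $b>1$, do the following twice. With the current $\Lambda$, let $Q$ be the orthogonal projector onto $\operatorname{span}\{W\phi_i:i\in\Lambda\setminus\Lambda'\}$, and call **Node**$(b/2,(I-Q)W,U)$.

**RecThresh$[k,\alpha]\to x^*$**

(1) Draw a sketch $G$ of order $m_0:=\lceil10^5\alpha^{-2}k\rceil$, with accuracy $1/2$ in (6.1). Replace $(\Phi,y,\alpha)$ by $(\sqrt{2/3}\,G\Phi,\ \sqrt{2/3}\,Gy,\ \alpha/3)$.

(2) Define $M,b_0,H_0,\eta_0$ from the new $\alpha$. Set $\Lambda:=\emptyset$ and call **Node**$(b_0,I,\Phi)$.

(3) Output the least squares solution on $\Lambda$ for the new $\Phi$ and $y$.

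No index is ever removed from $\Lambda$.

## 7 Analysis of algorithm RecThresh

**Theorem 7.1** *Let $k\le N$, and let $\Phi$ satisfy* **RIP**$(m,\alpha)$ *with $m\ge10^5\alpha^{-2}k$. Let $x\in\Sigma_k$ and $y=\Phi x+e$, with $e$ arbitrary. With high probability,* **RecThresh** *returns $x^*$ such that*
$$\|x-x^*\|\le5\sqrt{3/\alpha}\,\|e\|,$$
*using at most $C(\alpha,\omega)(nN+k^\omega)\log^\kappa N$ operations. Here $\kappa$ is an absolute constant.*

**Corollary 7.2** *Under the assumptions of Theorem 4.1, fix $x\in\mathbb R^N$, a draw in $\Omega(x)$ and any $e$. With high probability,* **RecThresh**$[k,1/3]$*, applied to the rescaled data of §4, gives*
$$\|x-x^*\|\le16\,\sigma_k(x)+15\|e\|$$
*in $O((nN+k^\omega)\log^\kappa N)$ operations.*

**Proof:** Use Theorem 7.1 in place of Theorem 3.2 in the proof of Theorem 4.1. $\square$

To prove the theorem, we first make precise what $W$ and $U$ represent. Let
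$$V_q:=\{ty+\Phi z:\ t\in\mathbb R,\ z\in\Sigma_q\}.$$
We say that $(W,U)$ *represents $\Lambda$ to order $q$ with errors $(\eta,\zeta)$* if, for all $v\in V_q$ and $z\in\Sigma_q$,
$$\mathrm e^{-\eta}\|P_\Lambda^\perp v\|\le\|Wv\|\le\mathrm e^{\eta}\|P_\Lambda^\perp v\|,\qquad\|Uz\|\le\mathrm e^\eta\|\Phi z\|,\tag{7.1}$$
$$|\langle Wv,Uz\rangle-\langle P_\Lambda^\perp v,\Phi z\rangle|\le\zeta\,\|P_\Lambda^\perp v\|\,\|\Phi z\| .\tag{7.2}$$
The pair $(I,\Phi)$ represents $\emptyset$ to every order with errors $(0,0)$. The next lemma shows that $U$ can be left unchanged when columns are eliminated. This is why no matrix product with $N$ columns occurs in step (iii).

**Lemma 7.3** *Let $(W,U)$ represent $\Lambda$ to order $q$ with errors $(\eta,\zeta)$.*

(a) *If (6.1) holds for all $f,g\in WV_q\cup U\Sigma_q$, then $(GW,GU)$ represents $\Lambda$ to order $q$ with errors $(\eta+\eta_0,\ \zeta+\mathrm e^{2\eta}\eta_0)$.*

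(b) *Let $\#B\le q$, and let $Q$ be the orthogonal projector onto the range of $W\Phi_B$. Then $((I-Q)W,U)$ represents $\Lambda\cup B$ to order $q-\#B$ with errors $(\eta,\ \mathrm e^{2\eta}\zeta+\sqrt{\mathrm e^{4\eta}-1})$.*

**Proof:** Part (a) follows from (6.1) and (7.1), since $\mathrm e^{-2\eta_0}\le1-\eta_0$ and $1+\eta_0\le\mathrm e^{2\eta_0}$.

For (b), let $v\in V_{q-\#B}$. Every vector $v-\Phi_Bu$ belongs to $V_q$, and
$$d:=\|P_{\Lambda\cup B}^\perp v\|=\min_u\|P_\Lambda^\perp(v-\Phi_Bu)\|,\qquad\|(I-Q)Wv\|=\min_u\|W(v-\Phi_Bu)\| .$$
So (7.1) persists. Let $\hat v=v-\Phi_B\hat u$ attain the second minimum. Then $(I-Q)Wv=W\hat v$ and $\|P_\Lambda^\perp\hat v\|\le\mathrm e^{2\eta}d$.

The difference $P_\Lambda^\perp\hat v-P_{\Lambda\cup B}^\perp v$ lies in the range of $\Phi_{\Lambda\cup B}$, and is therefore orthogonal to $P_{\Lambda\cup B}^\perp v$. Its norm is thus at most $\sqrt{\mathrm e^{4\eta}-1}\,d$. Applying (7.2) to $\hat v$ completes the proof. $\square$

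**Proof of Theorem 7.1:** There are at most $2b_0$ sketches, and each is drawn after the vectors to which it is applied have been determined. These are $y$ and the $\phi_i$ in step (1), and $Wy$, the $W\phi_i$ and the columns of $U$ in **Node**. We take $s'$ large in terms of $s$ and $\alpha$. By Lemma 6.1, with high probability all sketches satisfy (6.1), and we assume that they do.

*The first compression.* After step (1), the new matrix satisfies **RIP**$(m_0,\alpha/3)$ and has $O(k\log^5N)$ rows. Since $e=y-\Phi x\in V_{m_0}$, the norm of the noise has not increased. This step costs $O(nN\log N)$.

From now on $\Phi,y,e,n,\alpha$ denote the new quantities, and $m:=m_0$. Note that $m\ge8M$. By (5.7), the error bound will follow once we show that the final set $\Lambda$ is not unfinished.

*Accuracy of the copies.* A call of size $b$, together with its descendants, adds at most $b$ indices on each level, hence at most $bH_0$ in all. The order $2bH_0$ therefore suffices to eliminate these indices and leave the order $bH_0$ required by a child. By induction and Lemma 7.3, after step (i) of every call the pair $(W,U)$ represents the current $\Lambda$ to order $2bH_0$.

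This pair arises from $(I,\Phi)$ by at most $H_0$ compressions and $H_0$ eliminations. Thus $\eta\le H_0\eta_0\le1/(8H_0)$ throughout. Using $\mathrm e^{4\eta}-1\le8\eta$, we obtain
$$\zeta\le\mathrm e^{1/4}H_0\big(\sqrt{8H_0\eta_0}+2\eta_0\big)\le7\sqrt{H_0^3\eta_0}\le\frac{\sqrt\alpha}{20}.$$
Since $b\le b_0\le m$, the quantities in step (ii) satisfy, with $r=r(\Lambda)$,
$$0.95\|r\|\le\|f\|\le1.05\|r\|,\qquad\|c_T-\Phi_T^*r\|\le\frac{\sqrt\alpha}{20}\|r\|\quad\text{if }\#T\le b .\tag{7.3}$$

This has two consequences.

(A) Every accepted $T$ has $\|\Phi_T^*r\|\ge\sqrt\alpha\|r\|/6$, by (6.2) and (7.3). Since $\|\Phi_T\|\le1$,
$$\|r(\Lambda\cup T)\|^2\le\|r-\Phi_T\Phi_T^*r\|^2\le\|r\|^2-\|\Phi_T^*r\|^2\le\Big(1-\frac\alpha{36}\Big)\|r\|^2 .$$

(B) If $\Lambda$ is unfinished and $b\ge\#T(\Lambda)$, then $T(\Lambda)$ satisfies (6.2), by (5.8) and (7.3). A set of size at most $\#T(\Lambda)$ is then accepted. If $b<\#T(\Lambda)$, any accepted set obeys the same size bound trivially.

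*Progress.* Let $\emptyset=\Lambda^0\subset\dots\subset\Lambda^p$ be the successive values of $\Lambda$, and suppose that $\Lambda^p$ is unfinished. Then all these sets are unfinished. Put $k_l:=\#T(\Lambda^l)$. By (A) and (5.9),
$$\sum_{l<p}k_l\le900\,\alpha^{-2}k\le M .\tag{7.4}$$

The recursion cannot have halted because $\#\Lambda^p+\#T>M$. Indeed, in that case we could append $\Lambda^p\cup T$ to the chain, and (A), (B) and (5.9) would give $\#\Lambda^p+\#T\le\sum_{l\le p}k_l\le M$. By (7.3), it cannot have halted with $f=0$ either. So all calls were executed.

Identify the calls with the dyadic intervals $[u,u+b)\subset[0,b_0)$, the two children of a call being its two halves. The calls perform step (ii) in nondecreasing order of $u$. Let $u_l$ be the left endpoint of the call that creates $\Lambda^l$, and let $u_0:=0$.

Suppose that $u_l\le2\sum_{i<l}k_i$, which is true for $l=0$. Let $b$ be the least power of two with $b\ge k_l$, and let $u$ be the least multiple of $b$ greater than $u_l$. By (7.4),
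$$u\le u_l+2k_l\le2M+2k<b_0 .$$
Hence the call $[u,u+b)$ exists, and it occurs after $\Lambda^l$ has been created. By (B), $\Lambda^l$ is enlarged in this call at the latest. Therefore $l<p$ and $u_{l+1}\le2\sum_{i\le l}k_i$. By induction we reach $l=p$ and a contradiction. This proves the error bound.

*Cost.* We suppress constants depending on $\alpha$ and fixed powers of $\log N$. Then $n=\tilde O(k)$, $b_0=\tilde O(k)$, and the matrices in a call of size $b$ have $\tilde O(b)$ rows. Steps (i) and (ii) cost $\tilde O(bN)$.

In step (iii), put $F:=W\Phi_{\Lambda\setminus\Lambda'}$. This matrix has $\tilde O(b)$ columns. They are independent, by (7.1) and the independence of the columns of $\Phi_\Lambda$. We compute
$$(I-Q)W=W-F(F^*F)^{-1}F^*W .$$
After splitting into $b\times b$ blocks, forming $F$ and this expression costs $\tilde O(kb^{\omega-1})$.

There are $b_0/b$ calls of size $b$. Summing over $b$ gives $\tilde O(kN+k^\omega)$. Step (3) costs $\tilde O(k^\omega)$ by the normal equations. Finally, **RIP** forces the original number of rows to be at least $k$, so the term $kN$ is covered by the stated bound. $\square$

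**Remark 7.4** Let $A$ be a $k\times k$ matrix with singular values in $[\sqrt\alpha,1]$. Then $\operatorname{diag}(A,I)$ satisfies **RIP**$(m,\alpha)$ for every $m$. Any decoder with the error bound of Theorem 7.1 solves systems with matrix $A$ exactly. Lowering the exponent of $k$ in that theorem would therefore lower it for the exact solution of all well conditioned dense systems.

## 8 Appendix: forward stepwise regression

Forward stepwise regression, also called orthogonal least squares, selects at time $j$ the index $i\notin\Lambda_j$ with the largest score
$$S_i:=\frac{|\langle r^j,\phi_i\rangle|}{d_i},\qquad d_i:=\|P_{\Lambda_j}^\perp\phi_i\| .$$
The number $S_i^2$ is the decrease of the squared residual when $i$ is adjoined. The denominators can be tracked by the same method as the numerators.

**Theorem 8.1** *Let $k\le n$, and let the columns of $\Phi$ have norm one. Suppose that $\lambda\in(0,1]$ is given with $\|\Phi z\|^2\ge\lambda\|z\|^2$ for all $z\in\Sigma_k$. There is an algorithm which, with high probability, selects at every step an index whose score is at least $1-\varepsilon$ times the largest. It stops before $k$ steps only if $\mu(r^j)\le\theta\|r^j\|$, and it uses at most*
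$$C\Big(\frac{kN\log^5(2k)\log^2N}{(\varepsilon\lambda)^4}+nN\log\frac1{\varepsilon\theta\lambda}+nk^2\Big)$$
*operations.*

**Proof:** For $j<k$ and $i\notin\Lambda_j$ we have $\lambda\le d_i^2\le1$. Put $S:=\max_iS_i$, so that $S\ge\mu(r^j)$. Run **Track** with $\varepsilon\sqrt\lambda/4$ in place of $\varepsilon$, and stop as in the weak rule. If the algorithm does not stop, (5.2) and (5.6) show that $|c_i|/d_i$ is within $\varepsilon S/8$ of $S_i$.

Let $\psi_1,\psi_2,\dots$ be the Gram–Schmidt vectors, and put $\zeta:=\varepsilon\lambda/(64H)$. At time $j\ge1$, let $\Psi$ have the columns $\psi_l$, $j^-<l\le j$. Draw $R=\lceil C\zeta^{-2}\log N\rceil$ independent vectors $\xi$ of random signs, and compute **Est**$(\Psi\xi,\zeta)$ for each.

By **P1** for Bernoulli matrices, the root mean square of the $R$ numbers $\langle\Psi\xi,\phi_i\rangle$ is within $\zeta$ of $\|\Psi^*\phi_i\|$ for all $i$, except with probability $N^{-s'}$. Passing to the estimates changes it by at most another $\zeta$. The calls to **Est** are exact if $\zeta^{-2}\ge n$, and otherwise there are $O(N^3)$ of them. So with high probability we know every $\|\Psi^*\phi_i\|^2$ to within $8\zeta$, at all times.

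The interval $(0,j]$ is a disjoint union of at most $H$ intervals of the form $(t^-,t]$. Summing over them gives an estimate $\tilde d_i^2$ of $d_i^2=1-\|P_{\Lambda_j}\phi_i\|^2$ with error at most $\varepsilon\lambda/8$. Hence $|d_i/\tilde d_i-1|\le\varepsilon/8$, and $|c_i|/\tilde d_i$ is within $\varepsilon S/2$ of $S_i$. An index maximizing $|c_i|/\tilde d_i$ therefore has score at least $(1-\varepsilon)S$.

Since $\|\Psi\xi\|^2=j-j^-$ and $\sum_{j\le k}(j-j^-)\le kH$, the denominators cost $O(kHN\zeta^{-4}\log^2N)$ in total. Adding (5.3) and the cost of orthogonalization gives the result. $\square$
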